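# Nested Functional Observers and the Cost of Adding Functionals in Stages

Claude

*Autonomous unpublished manuscript*

**Abstract**—The minimum order of a functional observer is usually studied for one prescribed functional matrix. This paper asks what order is needed when the functionals are introduced in stages and the observer in service may be extended but not redesigned. The augmentations of successive stages must then be nested. For $p$ outputs and $r\ge2$ functionals added one at a time, almost every system of sufficiently large dimension has no nested augmentations of the minimum algebraic orders. With three outputs and two stages, the nested pairs of these orders can reproduce the solution set of any system of real quadratic equations, and deciding their existence is complete for the existential theory of the reals. The worst-case factor lost in order is then determined. If all stages are known in advance and the number of outputs is unrestricted, it is the golden ratio for two stages, equals $2$ for three, never exceeds $4$, and tends to $4$. If the functionals are revealed one at a time, it is $\min\{r,p+1\}$ for stable observers, and $\min\{r,p\}$ when each augmentation must permit arbitrary pole assignment.

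**Index Terms**—Functional observers, functional observability indices, minimum-order observer, cascade observer, computational complexity.

## I. Introduction

An observer need not reconstruct the whole state when only a few linear combinations of it are of interest. Let

$$\dot x=Ax+Bu,\qquad y=Cx,\qquad z=Lx, \tag{1}$$

with state $x\in\mathbb R^n$, known input $u$, measurement $y\in\mathbb R^p$ and target $z\in\mathbb R^r$. The question of how few states suffice to estimate $z$ goes back to Luenberger [1]. Darouach [2] characterized the case in which $r$ states are enough, and larger orders are reached by appending rows to $L$ [3]. In dual form this is the dynamic cover problem [4], [5]; see [6] for the associated geometric theory.

Recently, Fernando [7] showed that the least order permitted by an algebraic condition (A) is $q_0=\sum_j\eta_j$, where $\eta_j$ is the functional observability index of the row $L_j$. He also described all augmentations of that order. In [8] he determined the least order $\nu_{\min}$ at which a spectral condition (S), ensuring arbitrary pole assignment, can be met as well.

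In these results $L$ is given once. An observer may, however, have to supply further functionals after it has been commissioned, or an essential part of it may have to run on its own. The formula for $q_0$, and the construction in [7] of one block of rows for each $L_j$, suggest the following question.

*Can a minimum-order observer be grown by adding functionals and, if not, how many states does this cost?*

The index $\eta_j$ depends on the rows that follow $L_j$, so the blocks of [7] cannot simply be kept. But minimum augmentations are not unique, and some other member of the family might extend. Sequential designs go back at least to Murdoch [9]. To our knowledge, neither the nesting of minimum augmentations nor the best order achievable by extension has been studied.

The contributions are as follows.

1. For $r\ge2$ and large $n$, minimum condition-(A) augmentations generically cannot be nested row by row, and a constant factor is lost (Theorem 1).
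2. Two families of minimum augmentations can each be an affine space on which (S) always holds, while their nested pairs form a prescribed intersection of real quadrics. Deciding whether a nested pair exists is therefore NP-hard, already for $p=3$ (Theorem 2).
3. For stages known in advance, the worst-case loss is a combinatorial constant depending only on their number. It is $(1+\sqrt5)/2$ for two stages, and its supremum is $4$ (Theorem 3).
4. For rows revealed one at a time, merging independently designed minimum single-functional observers is an optimal rule in the worst case. It loses the factor $\min\{r,p+1\}$, or $\min\{r,p\}$ under arbitrary pole assignment (Theorem 4).

Two ideas are borrowed from other fields. The encoding of equations by rank-one matrices in Theorem 2 is standard, and was used in a similar way by Reineke [10]. The doubling argument and the constant $4$ come from online bidding [11]. What Theorem 3 adds is that linear systems realize that problem exactly.

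A ninth-order example at the end shows the conflict between two stages.

## II. Preliminaries and Problem Formulation

As in [7], we assume that $\operatorname{rank}(C;L)=p+r$, where a semicolon denotes vertical stacking, and that $(A,C,L)$ is functionally observable. With

$$\mathscr C_k:=\operatorname{row}(C;CA;\dots;CA^k),$$

the latter means $\operatorname{row}L\subseteq\mathscr C_{n-1}$. Congruences between matrices are read row by row. Spaces are complexified when a complex scalar occurs.

### A. Augmentations as covers

The observer conditions depend on an augmented matrix $\mathcal L$ only through $\mathscr W=\operatorname{row}(C;\mathcal L)$. For a row space $\mathscr W\supseteq\mathscr C_0$, the rank conditions of [7] read

$$\mathscr WA\subseteq\mathscr W+\mathscr C_1, \tag{A}$$

$$\mathscr W\subseteq\mathscr W(\lambda I-A)+\mathscr C_1,\qquad\lambda\in\Lambda. \tag{S}$$

We treat three choices of $\Lambda$ together:

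- $\Lambda=\varnothing$, the algebraic problem;
- $\Lambda=\mathbb C_+:=\{\operatorname{Re}\lambda\ge0\}$, stable observers;
- $\Lambda=\mathbb C$, arbitrary pole assignment, with the augmentation fixed before the poles as in [7], [8].

**Definition 1 (Cover).** A row space $\mathscr W\supseteq\mathscr C_0$ is *admissible* if it satisfies (A) and (S). Its *order* is $|\mathscr W|:=\dim\mathscr W-p$. A *cover* of $L$ is an admissible space containing $\operatorname{row}L$, and $\nu(L)$ is the least order of a cover.

The space $\mathscr C_{n-1}$ is always a cover. For $\Lambda=\mathbb C$, $\nu(L)$ is $\nu_{\min}$. For $\Lambda=\varnothing$ it is $q_0$, which [7, Theorem 2] computes as follows. List the rows of $C,L,CA,LA,CA^2,\dots$ in this order and retain those independent of their predecessors. If $\eta_j$ rows of the form $L_jA^k$ are retained, then $q_0=\sum_j\eta_j$.

**Lemma 1 (Constructing admissible spaces).**

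(a) A sum of admissible spaces is admissible.

(b) If $TA\equiv NT \pmod{\mathscr C_1}$ and $N$ has no eigenvalue in $\Lambda$, then $\operatorname{row}(C;T)$ is admissible.

(c) Let $w_1\in\mathscr C_1$, $w_kA\equiv w_{k+1}\pmod{\mathscr C_1}$ for $1\le k\le K$, and $w_{K+1}=0$. Then $\operatorname{row}(C;w_1;\dots;w_K)$ is admissible for every $\Lambda$.

*Proof.* Part (a), and condition (A) in the other two parts, are immediate. In (b), condition (S) follows from $T\equiv(\lambda I-N)^{-1}T(\lambda I-A)$. In (c), it follows by induction from $w_{k+1}\equiv\lambda w_k-w_k(\lambda I-A)$. ∎

The number of independent output derivatives contained in $\mathscr W$ is

$$\delta(\mathscr W):=\dim(\mathscr W\cap\mathscr C_1)-p\in\{0,\dots,p\}.$$

The next lemma is a relative form of the design argument in [2].

**Lemma 2 (Dynamics of an extension).** Let $\mathscr U\subsetneq\mathscr W$ satisfy (A), and let the $q$ rows of $\mathcal L$ complete a basis of $\mathscr U$ to one of $\mathscr W$. There is a matrix $N$ with

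$$\mathcal LA\equiv N\mathcal L\pmod{\mathscr U+\mathscr C_1}. \tag{2}$$

Suppose also that $\mathscr W$ is admissible. If $\Lambda=\mathbb C_+$, then $N$ can be chosen Hurwitz. If $\Lambda=\mathbb C$, then $N$ can be given any self-conjugate spectrum, and

$$\delta(\mathscr U)<\delta(\mathscr W),\qquad\mathscr W\subseteq\mathscr C_{|\mathscr W|}. \tag{3}$$

*Proof.* Condition (A) gives a solution $N_0$ of (2). Let the rows of $F$ span $\{f:f\mathcal L\in\mathscr U+\mathscr C_1\}$. Every $N_0+ZF$ also solves (2).

Let $\lambda\in\Lambda$. Since $\mathscr U(\lambda I-A)\subseteq\mathscr U+\mathscr C_1$, condition (S) provides, for each row $f$, a row $f'$ with

$$f\mathcal L\equiv f'(\lambda I-N_0)\mathcal L\pmod{\mathscr U+\mathscr C_1}.$$

Hence $\operatorname{rank}(\lambda I-N_0;F)=q$. By the PBH test, $(N_0,F)$ is detectable for $\Lambda=\mathbb C_+$ and observable for $\Lambda=\mathbb C$. This proves the claims on $N$.

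In the observable case $F\ne0$, so $f\mathcal L=v+c$ for some $f\ne0$, $v\in\mathscr U$ and $c\in\mathscr C_1$. Then $c\in\mathscr W\setminus\mathscr U$, which proves the first part of (3). For the second, take $\mathscr U=\mathscr C_0$. Induction using (2) gives $\operatorname{row}(FN_0^k\mathcal L)\subseteq\mathscr C_{k+1}$, and the rows of $FN_0^k$, $0\le k<q$, span $\mathbb R^{1\times q}$. ∎

### B. Nested designs and cascade observers

Fix $1\le r_1<\dots<r_\ell=r$. At stage $j$, the matrix $L^{[j]}$ formed by the first $r_j$ rows of $L$ is to be estimated. The case $r_j=j$ is called *row by row*. Write $\nu_j:=\nu(L^{[j]})$, so that $\nu_1\le\dots\le\nu_\ell$.

**Definition 2 (Nested design).** A *nested design* is a chain $\mathscr W_1\subseteq\dots\subseteq\mathscr W_\ell$ in which $\mathscr W_j$ covers $L^{[j]}$. Its *ratio* is $\max_j|\mathscr W_j|/\nu_j$. The least ratio of a nested design is denoted by $\rho$.

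Thus $\rho=1$ exactly when minimum augmentations can be nested.

**Remark 1 (Cascade realization).** Put $\mathscr W_0=\mathscr C_0$, and let $\mathcal L_j$ complete a basis of $\mathscr W_{j-1}$ to one of $\mathscr W_j$. Lemma 2 gives

$$\mathcal L_jA=\sum_{i\le j}N_{ji}\mathcal L_i+G_jC+E_jCA,$$

with the stated freedom in $N_{jj}$. Define

$$\dot\omega_j=\sum_{i\le j}N_{ji}\zeta_i+G_jy+(\mathcal L_j-E_jC)Bu,\qquad\zeta_j=\omega_j+E_jy.$$

The errors $\tilde\zeta_j=\zeta_j-\mathcal L_jx$ obey $\dot{\tilde\zeta}_j=\sum_{i\le j}N_{ji}\tilde\zeta_i$. Each stage is therefore appended without altering the earlier ones.

Conversely, take an observer satisfying the usual equation $TA=NT+JC$, with $N$ Hurwitz and block lower triangular. Suppose that the rows of $C$ and the first $j$ blocks of $T$ span a space containing $\operatorname{row}L^{[j]}$. By Lemma 1(b), these spaces form a nested design for $\Lambda=\mathbb C_+$. The lower bounds below thus apply to all such cascades.

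### C. Integrator chains

For positive integers $\kappa_1,\dots,\kappa_p$, let $\Sigma(\kappa_1,\dots,\kappa_p)$ be the observable pair defined on a row basis $c_{i,k}$, $0\le k\le\kappa_i$, by

$$C_i=c_{i,0},\qquad c_{i,k}A=c_{i,k+1},\qquad c_{i,k}:=0\quad(k>\kappa_i).$$

The worst cases below are built from these pairs.

## III. Generic Failure of Nesting

We first show that failure of nesting is typical.

**Theorem 1 (Generic loss).** Consider row-by-row designs, and let $(A,C)$ be observable. For all $L$ outside a proper algebraic subset of $\mathbb R^{r\times n}$, every nested design satisfies

$$p|\mathscr W_r|+\sum_{j=1}^r|\mathscr W_j|\ge r(n-p). \tag{4}$$

Consequently, for $\Lambda=\varnothing$ and almost every triple $(A,C,L)$,

$$\rho\ge\gamma\,\frac{n-p}{n+p+r},\qquad\gamma:=r\Big/\Big(\frac{pr}{p+r}+\sum_{j=1}^r\frac j{p+j}\Big).$$

Moreover, $\gamma>1$ whenever $r\ge2$.

*Proof.* *Step 1: Counting flags.* Let $Y_k$ be the constructible set of flags $\mathscr C_0=\mathscr U_0\subset\dots\subset\mathscr U_k$ of complex row spaces satisfying (A), with $|\mathscr U_i|=i$.

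Any next member has the form $\mathscr U_k+\mathbb Cw$, where $w(\lambda I-A)\in\mathscr U_k+\mathscr C_1$ for some $\lambda$. For fixed $\lambda$, multiplication by $\lambda I-A$ induces a map

$$\mathbb C^{1\times n}/\mathscr U_k\longrightarrow\mathbb C^{1\times n}/(\mathscr U_k+\mathscr C_1).$$

It is onto by the PBH test, so its kernel has dimension at most $p$. The next member is determined by $\lambda$ and a line in this kernel. Hence the fibres of $Y_{k+1}\to Y_k$ have dimension at most $p$, and $\dim Y_k\le pk$.

*Step 2: Counting functionals.* If $f$ is a left eigenvector of $N$ in (2), then $\mathscr U+\mathbb Cf\mathcal L$ satisfies (A). Repeating this step refines any nested design, with orders $Q_1,\dots,Q_r$, to a flag in $Y_{Q_r}$ with $L_j\in\mathscr U_{Q_j}$.

The matrices $L$ arising in this way form a constructible set of dimension at most $pQ_r+\sum_j(Q_j+p)$. If (4) fails, this is less than $rn$. There are finitely many order vectors, and a nonzero polynomial cannot vanish on all real matrices. This proves the first claim.

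*Step 3: Comparison with $q_0$.* For almost every triple, $(A,C)$ is observable and, for each $j$, the first $n$ rows of $C,L^{[j]},CA,L^{[j]}A,\dots$ are independent. Indeed, their determinant is nonzero when $(C;L^{[j]})=(I_{p+j}\ \ 0)$ and $A$ shifts the coordinate rows by $p+j$ places. Therefore

$$\nu_j\le j\Big\lceil\frac n{p+j}\Big\rceil\le\frac{j(n+p+r)}{p+j}.$$

Substituting $|\mathscr W_j|\le\rho\nu_j$ in (4) gives the bound on $\rho$. Finally,

$$r-\sum_{j=1}^r\frac j{p+j}=\sum_{j=1}^r\frac p{p+j}>\frac{pr}{p+r}\qquad(r\ge2).\qquad∎$$

For example, $\gamma=12/11$ for one output and two functionals.

## IV. The Family of Nested Minimum Augmentations

For a particular system, nested minimum augmentations may still exist. At one stage, rank tests suffice to find a minimum condition-(A) augmentation [7]. We now show that two stages can encode arbitrary quadratic equations.

### A. Polynomial form of the conditions

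In $\Sigma(\kappa_1,\dots,\kappa_p)$, identify $v\in\ker C$ with the polynomial vector having components

$$v_i(s)=\sum_{k=1}^{\kappa_i}(c_{i,k}v)s^{\kappa_i-k}.$$

Then $\ker C$ becomes $\mathscr V=\{v:\deg v_i<\kappa_i\}$, and $CAv$ lists the coefficients of $s^{\kappa_i-1}$. If $CAv=0$, then $Av$ corresponds to $sv$.

Let $\mathscr S\subseteq\mathscr V$ be the annihilator of $\mathscr W$, so that $|\mathscr W|=n-p-\dim\mathscr S$. Taking annihilators in (A) and (S), as in [8, Corollary 2], gives

$$v\in\mathscr S,\ sv\in\mathscr V\ \Longrightarrow\ sv\in\mathscr S, \tag{A′}$$

$$(s-\lambda)v\in\mathscr S\ \Longrightarrow\ v\in\mathscr S,\qquad\lambda\in\Lambda, \tag{S′}$$

for polynomial vectors $v$. Minimum covers of $L$ correspond to subspaces of $\ker(C;L)$ of largest dimension satisfying these conditions.

### B. Realization of quadratic equations

Let $d\ge1$, and let $P_1,\dots,P_e$ be real symmetric matrices indexed by $0,\dots,d$. For $\xi\in\mathbb R^d$, put $\xi_0=1$ and $\bar\xi=(\xi_0,\dots,\xi_d)^{\mathsf T}$. Define

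$$X=\{\xi:\bar\xi^{\mathsf T}P_k\bar\xi=0\ \text{for all }k\},$$

$$\mathcal H=\{H=H^{\mathsf T}:H_{00}=1,\ \operatorname{tr}(P_kH)=0\ \text{for all }k\}.$$

If $\mathcal H$ is empty then so is $X$, and we replace the equations by $1+\xi_1^2=0$. We may thus assume $\mathcal H\neq\varnothing$.

**Theorem 2 (Nested pairs).** There is an observable system with three outputs and two stages having the following properties.

(i) The minimum condition-(A) covers are parameterized bijectively by $\xi\in\mathbb R^d$ at stage 1, and by $H\in\mathcal H$ at stage 2.

(ii) All of them satisfy (S) on $\mathbb C$. Hence they are the minimum covers for each choice of $\Lambda$.

(iii) The pair $(\xi,H)$ is nested if and only if $H=\bar\xi\bar\xi^{\mathsf T}$. The set of nested pairs is therefore isomorphic to $X$.

For rational $P_k$, the system is rational and is computable in polynomial time.

*Proof.* Take $\Sigma(d^2+3d+1,\ d+1,\ d+2)$. Let $\mathscr Z_1\subset\mathscr V$ consist of the vectors

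$$v=\Big(\sum_{i=0}^ds^{(d-i)(d+2)}h_i,\ \ h_0,\ \ h\Big),\qquad\deg h_i\le d,\quad\deg h\le d+1. \tag{5}$$

The polynomials $h_i$ are determined by $v$, and no exponent in the first component is congruent to $-1$ modulo $d+2$. The first two entries of $CAv$ agree, so $\dim CA\mathscr Z_1=2$.

For symmetric $H$, let $v(H)$ be the vector (5) with

$$h_i=\sum_{j=0}^dH_{ij}s^{d-j},\qquad h=H_{00}.$$

Then $CAv(H)=(H_{00},H_{00},0)^{\mathsf T}$. Put

$$\mathscr Z_2=\{v(H):\operatorname{tr}(P_kH)=0\ \text{for all }k\}\subsetneq\mathscr Z_1.$$

Gaussian elimination gives $L$ with $\ker(C;L^{[j]})=\mathscr Z_j$ for $j=1,2$.

*Step 1: The first stage.* Set $u_\xi=\sum_{i=0}^d\xi_is^{(d-i)(d+2)}$ and

$$\mathscr S_\xi=\{(u_\xi f,\ f,\ h):\deg f\le d,\ \deg h\le d+1\}\subseteq\mathscr Z_1.$$

These spaces are distinct and have dimension $2d+3$. They satisfy (A′), and (S′) on $\mathbb C$, because $f$ and $h$ are themselves components.

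Let $\mathscr S\subseteq\mathscr Z_1$ satisfy (A′), and put $\mathscr S^{(k)}=\{v\in\mathscr S:s^kv\in\mathscr V\}$. For $v\in\mathscr S^{(k)}$, all of $v,sv,\dots,s^kv$ lie in $\mathscr S$. This forces $\deg h_i\le d-k$ for every $i$. Otherwise, the first shift that raises some $h_i$ to degree $d+1$ would produce an exponent congruent to $-1$ modulo $d+2$. In particular,

$$\mathscr S^{(d+1)}\subseteq\operatorname{span}\{(0,0,1)\}.$$

The map $v\mapsto CA(s^kv)$ sends $\mathscr S^{(k)}$ into $CA\mathscr Z_1$ and has kernel $\mathscr S^{(k+1)}$. Therefore

$$\dim\mathscr S\le2(d+1)+1.$$

Suppose that equality holds. Then $(0,0,1)\in\mathscr S$, and (A′) gives $(0,0,h)\in\mathscr S$ whenever $\deg h\le d+1$. Also $\mathscr S^{(d)}$ maps onto $CA\mathscr Z_1$, so it contains a vector whose $h_i$ are constants with $h_0=1$. Thus $(u_\xi,1,0)\in\mathscr S$ for some $\xi$. By (A′) and dimension, $\mathscr S=\mathscr S_\xi$.

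*Step 2: The second stage.* Let $\mathscr S\subseteq\mathscr Z_2$ satisfy (A′). Suppose that $0\ne v\in\mathscr S$ has $CAv=0$, and take the largest $k\ge1$ with $s^kv\in\mathscr V$. Then $s^kv\in\mathscr S$ and $CA(s^kv)\ne0$, so $s^kv=v(H)$ with $H_{00}\ne0$. Its third component is a nonzero constant divisible by $s$, which is impossible.

Hence $CA$ is injective on $\mathscr S$. It follows that $\mathscr S$ is zero or is spanned by $v(H)$ for a unique $H\in\mathcal H$. Each such line satisfies (A′), since $sv(H)\notin\mathscr V$. It satisfies (S′) on $\mathbb C$, since the third component of $v(H)$ is $1$. This proves (i) and (ii).

*Step 3: Nesting.* The covers are nested exactly when $v(H)\in\mathscr S_\xi$. This means $h_i=\xi_ih_0$, or $H_{ij}=\xi_iH_{0j}$, for all $i,j$. Since $H$ is symmetric and $H_{00}=1$, this is equivalent to $H_{ij}=\xi_i\xi_j$. Finally, $\bar\xi\bar\xi^{\mathsf T}\in\mathcal H$ if and only if $\xi\in X$. ∎

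### C. Complexity of the nesting test

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the existential theory of the reals. It contains NP, and real solvability of a system of rational quadratic equations is complete for it [12].

**Corollary 1 (Hardness).** For rational systems with three outputs and two stages, deciding whether $\rho=1$ is $\exists\mathbb R$-hard for each choice of $\Lambda$. For $\Lambda=\varnothing$ it is $\exists\mathbb R$-complete.

*Proof.* Hardness follows from Theorem 2. For $\Lambda=\varnothing$, the orders $\nu_j$ are found by rank tests. Then $\rho=1$ if and only if there are matrices $T_j$ with $\nu_j$ rows, $j=1,2$, such that

$$\operatorname{row}(T_jA)\subseteq\operatorname{row}(T_j;CA;C),\qquad\operatorname{row}L^{[j]}\subseteq\operatorname{row}(T_j;C),$$

and $\operatorname{row}T_1\subseteq\operatorname{row}(T_2;C)$. With unknown coefficient matrices, these inclusions are quadratic equations. ∎

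The equation $\xi_1^2=2$ gives a rational system in which nested minimum augmentations exist, but none has rational entries.

**Remark 2 (Three outputs are needed when $\Lambda=\mathbb C$).** Let $\Lambda=\mathbb C$, $p\le2$ and $\ell=2$. If $\mathscr C_0\subsetneq\mathscr W_1\subsetneq\mathscr W_2$ are admissible, then (3) gives $\delta(\mathscr W_2)\ge2$. Thus $\mathscr W_2$ contains $\mathscr C_1$, is $A$-invariant by (A), and contains $\mathscr C_{n-1}$. By (3), every cover lies in $\mathscr C_{n-1}$. Hence $\rho=1$ exactly when $\nu_1=\nu_2$ or $\nu_2=|\mathscr C_{n-1}|$. These orders are given by the rank recursion of [8].

## V. Worst-Case Order for Stages Known in Advance

Although exact nesting can fail, the loss is bounded independently of $n$, $p$ and $r$. The design below selects some of the stages and installs a minimum cover for the next selected stage whenever one is needed.

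Let $b=(b_1,\dots,b_\ell)$ with $0<b_1\le\dots\le b_\ell$. For a set $I\subseteq\{1,\dots,\ell\}$ containing $\ell$, write $j^+=\min\{i\in I:i\ge j\}$. Define

$$\beta(b)=\min_I\max_j\frac1{b_j}\sum_{i\in I,\ i\le j^+}b_i,\qquad\beta_\ell=\sup_b\beta(b). \tag{6}$$

To show that no other design does better in the worst case, we identify integrator chains that a cover must pay for in full. In $\Sigma(\kappa_1,\dots,\kappa_p)$, let $\mathscr Y_i$ be spanned by $\mathscr C_0$ and all rows of the first $i$ chains. Put

$$I(\mathscr W)=\{i:\mathscr Y_i\subseteq\mathscr W+\mathscr Y_{i-1}\}.$$

This set can only grow when $\mathscr W$ is enlarged.

**Lemma 3 (Completed chains).** Let $\mathscr W$ satisfy (A). Then

$$|\mathscr W|\ge\sum_{i\in I(\mathscr W)}\kappa_i.$$

If $c_{j,1}\in\mathscr W+\mathscr Y_{j-1}$, then $I(\mathscr W)$ contains an index $i\ge j$.

*Proof.* For $i\in I(\mathscr W)$, the quotient $(\mathscr W\cap\mathscr Y_i)/(\mathscr W\cap\mathscr Y_{i-1})$ is isomorphic to $\mathscr Y_i/\mathscr Y_{i-1}$, of dimension $\kappa_i$. This proves the inequality.

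Each $\mathscr U_i:=\mathscr W+\mathscr Y_{i-1}$ satisfies (A). Let $i\le p$ be the largest index with $\mathscr U_i\cap\mathscr C_1\not\subseteq\mathscr Y_{i-1}$. By hypothesis, $i\ge j$. By maximality, or trivially if $i=p$,

$$\mathscr U_{i+1}\cap\mathscr C_1\subseteq\mathscr Y_i\cap\mathscr C_1\subseteq\mathscr Y_{i-1}+\mathbb Rc_{i,1}. \tag{7}$$

Since $\mathscr U_i\subseteq\mathscr U_{i+1}$, the choice of $i$ and (7) give $c_{i,1}\in\mathscr U_i$.

Suppose that $c_{i,k}\in\mathscr U_i$. By (A), $c_{i,k+1}+c\in\mathscr U_i$ for some $c\in\mathscr C_1$. Then $c\in\mathscr U_{i+1}$, so (7) gives $c\in\mathscr U_i$, and hence $c_{i,k+1}\in\mathscr U_i$. By induction, $i\in I(\mathscr W)$. ∎

**Theorem 3 (Cost of nesting).** For each choice of $\Lambda$, the supremum of $\rho$ over all systems with $\ell$ stages is $\beta_\ell$. It is approached by observable systems with $p=r=\ell$. Moreover,

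$$\beta_2=\frac{1+\sqrt5}2,\qquad\beta_3=2,\qquad\beta_\ell\le4,\qquad\lim_{\ell\to\infty}\beta_\ell=4.$$

*Proof.* *Upper bound.* Take $b_j=\nu_j$, a minimizing set $I$ in (6), and minimum covers $\mathscr M_i$ of $L^{[i]}$. By Lemma 1(a), the spaces

$$\mathscr W_j=\sum_{i\in I,\ i\le j^+}\mathscr M_i$$

form a nested design. Its ratio is at most $\beta(b)$.

*Lower bound.* Fix $b$ and a large number $M$. Take $\Sigma(\kappa_1,\dots,\kappa_\ell)$ with $\kappa_i=\lceil Mb_i\rceil$, and introduce row by row the functionals

$$L_k=\sum_{i=1}^kc_{i,k-i+1},\qquad k=1,\dots,\ell.$$

Since $L_k\equiv c_{k,1}\pmod{\mathscr Y_{k-1}}$, they are independent modulo $\mathscr C_0$.

For fixed $j$, consider the rows

$$w_k=\sum_{i=1}^{\min(k,j)}c_{i,k-i+1}. \tag{8}$$

They satisfy the hypotheses of Lemma 1(c) with $K=\kappa_j+j-1$, and $w_k=L_k$ for $k\le j$. Hence $\nu_j\le Mb_j+\ell$.

Now take any nested design. By Lemma 3, $\max I(\mathscr W_j)\ge j$. Starting with $i_0=0$, define $i_t=\max I(\mathscr W_{i_{t-1}+1})$ until $\ell$ is reached, and let $I=\{i_1,i_2,\dots\}$. If $i_{t-1}<j\le i_t$, then $I(\mathscr W_j)$ contains $i_1,\dots,i_t$. Thus

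$$|\mathscr W_j|\ge M\sum_{i\in I,\ i\le j^+}b_i.$$

Consequently $\rho\ge\beta(b)Mb_1/(Mb_1+\ell)$, which tends to $\beta(b)$ as $M\to\infty$.

*Two and three stages.* For $b=(1,t)$, we have $\beta(b)=\min\{t,1+1/t\}$. Its maximum is $(1+\sqrt5)/2$.

For $b=(1,2,3)$, the four sets $I$ give the values $3,2,2,2$, so $\beta_3\ge2$. For general $b$, the set $\{1,2,3\}$ gives at most $2$ when $b_3\ge b_1+b_2$. Otherwise $\{2,3\}$ does so when $b_2\le2b_1$, and $\{1,3\}$ does so when $b_2>2b_1$.

*Many stages.* This part is the bidding argument of [11]. For each interval $(2^{t-1},2^t]$ containing some $b_j$, put the last such index in $I$. For $b_j$ in that interval, the sum in (6) is less than $2^{t+1}<4b_j$. Hence $\beta_\ell\le4$.

Conversely, let $1\le\alpha<4$, and choose $\varepsilon>0$ with $\alpha':=\alpha(1+\varepsilon)<4$. Take $b_j=(1+\varepsilon)^j$, and suppose that $I=\{i_1<\dots<i_k\}$ gives a value at most $\alpha$. Put $S_t=b_{i_1}+\dots+b_{i_t}$ and $S_0=0$. The stages $1$ and $i_t+1$ give

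$$S_1\le\alpha',\qquad S_{t+1}\le\alpha'(S_t-S_{t-1})\quad(1\le t<k).$$

The quotients $\tau_t=S_{t+1}/S_t$ lie in $(1,4)$, and for $t\ge2$ they satisfy

$$\tau_t\le\alpha'(1-1/\tau_{t-1})\le(\alpha'/4)\tau_{t-1}.$$

Thus $k$ is bounded in terms of $\alpha'$. Since $(1+\varepsilon)^\ell\le S_k\le4^k$, the number $\ell$ is bounded as well. Therefore $\beta_\ell>\alpha$ for all large $\ell$. ∎

## VI. Worst-Case Order for Functionals Revealed One at a Time

The preceding design uses knowledge of later stages. An *online rule* knows $(A,C)$ and $r$, but must choose a cover $\mathscr W_j\supseteq\mathscr W_{j-1}$ of $L^{[j]}$ as a function of the rows $L_1,\dots,L_j$ alone. Set

$$p^\star=\begin{cases}p+1,&\Lambda=\varnothing\ \text{or}\ \mathbb C_+,\\ p,&\Lambda=\mathbb C.\end{cases}$$

**Theorem 4 (Optimal online rule).**

(i) Let $\mathscr M_j$ be any minimum cover of the single row $L_j$. For every nonempty set $J$ of row indices, $\sum_{j\in J}\mathscr M_j$ covers the corresponding submatrix $L_J$, and

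$$\Big|\sum_{j\in J}\mathscr M_j\Big|\le\min\{\#J,\,p^\star\}\,\nu(L_J).$$

In particular, the rule $\mathscr W_j=\mathscr W_{j-1}+\mathscr M_j$ has ratio at most $\min\{r,p^\star\}$.

(ii) For all $p,r\ge1$ and $\varepsilon>0$, there is an observable pair with $p$ outputs on which every online rule has ratio greater than $\min\{r,p^\star\}-\varepsilon$ for some $L_1,\dots,L_r$.

*Proof of (i).* Let $\mathscr M$ be a minimum cover of $L_J$, of order $\nu$. Then $|\mathscr M_j|\le\nu$ for $j\in J$, which gives the factor $\#J$. If $\Lambda=\mathbb C$, then (3) places every such $\mathscr M_j$ in $\mathscr C_\nu$, whose order is at most $p\nu$.

Otherwise, apply Lemma 2 to $\mathscr C_0\subsetneq\mathscr M_j$, choosing $N$ without eigenvalues in $\Lambda$. Write $L_j\equiv f\mathcal L\pmod{\mathscr C_0}$. By the Cayley–Hamilton theorem and Lemma 1(b), the rows

$$fN^k\mathcal L,\qquad0\le k<|\mathscr M_j|,$$

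together with $\mathscr C_0$ span a cover of $L_j$. By minimality this cover is $\mathscr M_j$. Induction on $k$ gives

$$fN^k\mathcal L\equiv L_jA^k\pmod{\mathscr C_k},\qquad L_jA^k\in\mathscr M+\mathscr C_k.$$

Hence every $\mathscr M_j$, $j\in J$, lies in $\mathscr M+\mathscr C_{\nu-1}$. The order of this space is at most $\nu+p(\nu-1)$. ∎

*Proof of (ii).* Fix an integer $a\ge r$. In each case below, $A_0$ denotes the state matrix of the indicated chain pair.

- If $\Lambda=\mathbb C$, take $\Sigma(a,\dots,a)$, $A=A_0$ and $w_1=c_{1,1}$.
- Otherwise, take $\Sigma(2a,a,\dots,a)$, $A=A_0-I$ and $w_1=c_{1,a+1}$.

The spaces $\mathscr C_k$ and condition (A) are the same for $A$ and $A_0$. The functionals will be $L_k=w_k$, where

$$w_{k+1}=w_kA_0+g_kCA_0,\qquad g_k\in\mathbb R^{1\times p}.$$

Explicitly,

$$w_k=w_1A_0^{k-1}+\sum_{j=1}^{k-1}g_jCA_0^{k-j}. \tag{9}$$

*Step 1: Choosing the next functional.* Suppose that the rule has chosen $\mathscr W_k$, where $k<r$. By (A), the set

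$$\Gamma_k=\{g:w_kA_0+gCA_0\in\mathscr W_k\}$$

is nonempty. It is an affine space of dimension $\delta(\mathscr W_k)$. If this dimension is $p$, take $g_k=0$. Otherwise take $g_k\notin\Gamma_k$ among the affinely independent points $0,e_1/r,\dots,e_p/r$, where the $e_i$ are the coordinate rows.

In the latter case, for any $g\in\Gamma_k$, the row $(g_k-g)CA_0$ belongs to $\mathscr W_{k+1}$ and not to $\mathscr W_k$. Therefore

$$\delta(\mathscr W_r)\ge\min\{p,\ \delta(\mathscr W_1)+r-1\}. \tag{10}$$

*Step 2: The order used by the rule.* For $1\le k\le a$, assign level $k$ to the rows $c_{i,k}$ and, in the second case, also to $c_{1,a+k}$. Let $\mathscr P_k$ be spanned by $\mathscr P_0:=\mathscr C_0$ and the rows of level at most $k$.

For $1\le k<a$, multiplication by $A_0$ induces an injection $\mathscr P_k/\mathscr P_{k-1}\to\mathscr P_{k+1}/\mathscr P_k$, and $\mathscr C_1\subseteq\mathscr P_k$. In particular $w_k\in\mathscr P_k\setminus\mathscr P_{k-1}$ for $k\le r$, so $\operatorname{rank}(C;L)=p+r$.

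If $w\in\mathscr W_r\cap\mathscr P_k$, then (A) gives $wA_0+c\in\mathscr W_r\cap\mathscr P_{k+1}$ for some $c\in\mathscr C_1$. Hence the dimensions of

$$(\mathscr W_r\cap\mathscr P_k)/(\mathscr W_r\cap\mathscr P_{k-1}),\qquad k=1,\dots,a,$$

are nondecreasing.

In the first case, the first dimension is $\delta(\mathscr W_r)$, and $\delta(\mathscr W_1)\ge1$. In the second case it is at least $\delta(\mathscr W_r)+1$, because $w_1\in\mathscr P_1\setminus\mathscr C_1$. In both cases (10) yields

$$|\mathscr W_r|\ge a\min\{r,p^\star\}. \tag{11}$$

*Step 3: The order needed with hindsight.* Put $K=a+r-1$. In the first case, set $g_k=0$ for $k\ge r$. Then (9) gives $w_{K+1}=0$, and Lemma 1(c) gives $\nu_r\le K$.

In the second case, set $g_k=0$ for $r\le k\le a$, and let $\theta_j$ be the first entry of $g_j$. By (9),

$$w_{K+1}=\sum_{j=1}^{r-1}\theta_jw_1A_0^{r-j-1}+\sum_{j=a+1}^{K}g_jCA_0^{K+1-j}.$$

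Each $w_1A_0^{r-j-1}$ differs from $w_{r-j}$ by a combination of the rows of $CA_0,\dots,CA_0^{r-1}$. The last sum can be made any such combination. We can therefore choose $g_{a+1},\dots,g_K$ so that

$$w_{K+1}=\sum_{j=1}^{r-1}\theta_jw_{r-j}.$$

Then $T=(w_1;\dots;w_K)$ satisfies $TA_0\equiv NT\pmod{\mathscr C_1}$, where $N$ is the companion matrix of

$$s^K-\sum_{j=1}^{r-1}\theta_js^{r-j-1}.$$

Since $\sum_{j<r}|\theta_j|<1$, all roots lie in the open unit disk. Thus $N-I$ is Hurwitz, and $TA\equiv(N-I)T$. Lemma 1(b) again gives $\nu_r\le K$.

By (11), the ratio is at least $\min\{r,p^\star\}\,a/(a+r-1)$. Taking $a$ large completes the proof. ∎

**Remark 3.** The functionals in part (ii) come from a finite list fixed before the rule acts. Knowing every possible future functional therefore does not improve the bound, as long as the actual selection is unknown.

**Remark 4.** The designs in Theorems 3 and 4 use only minimum covers for single stages. These are constructed in [7] for $\Lambda=\varnothing$ and in [8] for $\Lambda=\mathbb C$. No efficient construction of minimum stable covers is claimed here.

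## VII. Example

Take $\Sigma(3,4)$, so that $n=9$ and $p=2$, with

$$L_1=c_{1,1},\qquad L_2=c_{1,2}+c_{2,1}.$$

For $u=0$, the targets are $z_1=\dot y_1$ and $z_2=\ddot y_1+\dot y_2$. The row $L_1$ alone has index $3$, whereas the two rows together have indices $(\eta_1,\eta_2)=(1,4)$. The covers (8) attain the resulting algebraic minima. Hence, for every $\Lambda$,

$$\nu_1=3,\qquad\nu_2=5.$$

A minimum augmentation for both functionals is

$$\mathcal L=(c_{1,1};\ c_{1,2}+c_{2,1};\ c_{1,3}+c_{2,2};\ c_{2,3};\ c_{2,4}).$$

It satisfies $\mathcal LA=N\mathcal L+ECA$ with

$$N=\begin{pmatrix}-5&1&0&0&0\\-10&0&1&0&0\\-10&0&0&1&0\\-5&0&0&0&1\\-1&0&0&0&0\end{pmatrix},\qquad E=\begin{pmatrix}5&-1\\10&0\\10&0\\5&0\\1&0\end{pmatrix}.$$

Remark 1 gives a fifth-order observer with all poles at $-1$.

Now consider a nested design. By Lemma 3, $I(\mathscr W_1)$ is nonempty and $2\in I(\mathscr W_2)$. If $1\in I(\mathscr W_1)$, then $|\mathscr W_2|=7$. Otherwise $2\in I(\mathscr W_1)$, so $\mathscr W_1$ contains $L_1$ and four rows independent modulo $\mathscr Y_1$. In that case $|\mathscr W_1|\ge5$.

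The best attainable pairs of orders are therefore $(3,7)$ and $(5,5)$, and $\rho=7/5$. Every minimum-order observer for $z_1$ must be enlarged to the full reduced Luenberger order $n-p=7$ before it can also estimate $z_2$.

## VIII. Conclusion

Minimum functional observers cannot in general be grown from one another. At the algebraic minimum, nesting fails generically in large dimension, and deciding whether it is possible is $\exists\mathbb R$-complete with two stages and three outputs.

The loss in order is nevertheless bounded. With the stages known in advance, its worst case is $\beta_\ell\le4$, which is the golden ratio for two stages. With rows revealed one at a time, it is $\min\{r,p+1\}$ for the algebraic and stable problems and $\min\{r,p\}$ for arbitrary pole assignment.

Theorems 3 and 4 together give $\rho\le\min\{\beta_\ell,p^\star\}$. The exact worst case for known stages, when there are fewer outputs than stages, is not determined here.
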